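# Depth separation for permutation-invariant functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz radial functions on the unit ball of $\mathbb R^d$ can be approximated to any fixed accuracy by one-hidden-layer networks of size $\mathrm{poly}(d)$. We ask whether invariance under permutations of the coordinates is enough for the same conclusion, and show that it narrowly fails. Counting both units and weight magnitude, the worst-case cost of $\epsilon$-approximating a permutation-invariant $1$-Lipschitz function on the Euclidean ball with one hidden layer is $d^{\Theta(\epsilon^{-2}\log\log d)}$. With two hidden layers it is $d^{\Theta(1/\epsilon)}$, and further layers do not improve this rate.

The Euclidean case is the critical point of a transition. On the $\ell^p$ ball, the cost with one hidden layer is $d^{\Theta(\epsilon^{-p})}$ for $1<p<2$ and $d^{\Theta(\epsilon^{-p}\log d)}$ for $2<p<\infty$. We also obtain symmetric norms, within a factor two of the Euclidean norm, that one-hidden-layer networks cannot approximate to constant accuracy at polynomial cost.

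**Keywords:** Neural networks, Depth separation, Permutation invariance

## 1 Introduction

Symmetry is one of the few assumptions under which a Lipschitz function of many variables has a short description. A short description does not guarantee a small network of a prescribed depth, however. The first exponential separations between one and two hidden layers (Eldan and Shamir, 2016; Daniely, 2017) use targets that are essentially radial.

Those targets have Lipschitz constants that grow with the dimension. When the Lipschitz constant, the radius of the domain and the accuracy are all fixed, radial functions can be approximated by *shallow* (one-hidden-layer) networks of polynomial size (Safran et al., 2019). Venturi et al. (2022) call this property *fixed-threshold approximability*, and extend it to deep networks with bounded $\ell^1$ weights. They also observe that invariance under a finite group, that of sign changes, can be a source of hardness.

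The radial functions and the explicit hard example $\exp(2\pi \mathrm i d^2\sum_i (x_i)_+)$ of Venturi et al. share a weaker symmetry: neither depends on the order of the coordinates. This suggests the following question.

*Is every permutation-invariant Lipschitz function on the unit ball fixed-threshold approximable?*

Counting does not rule this out, since the ball modulo permutations has polynomial covering numbers at each fixed scale. We answer the question on every $\ell^p$ ball with $p<\infty$. We prove three results.

- In Section 3.1 we show that the answer is negative for $p\ge2$. The cost is at least $d^{c\epsilon^{-2}\log\log d}$ for $p=2$, and at least $d^{c\epsilon^{-p}\log d}$ for $p>2$.
- In Section 3.2 we show that two hidden layers suffice at cost $d^{O(1/\epsilon)}$ for every $p$, and that this is optimal among networks of any depth.
- In Section 4 we construct shallow networks that match the lower bounds, including the power of $\epsilon$ in the exponent. In particular, the answer is positive for $p<2$. For $p=1$ a factor $\log^3(1/\epsilon)$ remains between the two exponents.

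### 1.1 Related works

Safran et al. (2025) prove an exponential fixed-threshold separation on the Euclidean ball, under a bound on the weights. Their target is not permutation-invariant, and our upper bound shows that no invariant target can give such a separation. In the positive direction, Hsu et al. (2021) and Zhu and Ren (2027) approximate Lipschitz functions efficiently in $L^2$ under product measures. For uniform approximation of the class studied here, the best shallow bound we know of is the general one, exponential in $d$ (Venturi et al., 2022, Appendix B). We know of no earlier superpolynomial lower bound for this class at fixed accuracy.

Work on symmetric functions has mostly considered architectures with the symmetry built in, such as Deep Sets (Zaheer et al., 2017). It includes universality results (Han et al., 2019), separations between such architectures (Zweig and Bruna, 2021, 2022), rates for a fixed number of inputs (Siegel et al., 2026), and rates under mixed smoothness (Lu et al., 2025). Our two-hidden-layer network is of Deep Sets type. The main issue here is the cost of removing one of its layers.

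Several of our tools come from other areas. Grouping coordinates by magnitude is standard in data streams (Indyk and Woodruff, 2005; Błasiok et al., 2017), and polynomial-size nets of sorted vectors appear in Andoni et al. (2017). Sketching the $\ell^p$ norm also has a transition at $p=2$, but there the Euclidean case is on the easy side (Indyk, 2006; Bar-Yossef et al., 2004). Pettie and Wang (2024) use Lévy exponents, and differences of them, to sketch sums $\sum_i h(x_i)$. This is the starting point of Section 4. Our lower bound combines sparse vectors in Gaussian noise, as in Andoni et al. (2013), with moment matching, as in Wu and Yang (2016). Lemma 5 is a smooth version of the dyadic transport bound of Dereich et al. (2013).

## 2 Preliminaries

### 2.1 Neural networks

A network with $L$ hidden layers and activation $\sigma$ is a function $g(x)=a^Tx^{(L)}+b$, where
$$x^{(0)}=x,\qquad x^{(k)}=\sigma\big(A^{(k)}x^{(k-1)}+b^{(k)}\big).$$
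Its *cost* is the number of hidden units plus the largest absolute value of a weight or bias.

We write $\mathcal M(A)$ for the set of functions $\int e^{\mathrm i w^Tx}\,d\mu(w)$ on $\mathbb R^d$, where $\mu$ is a complex measure of total variation $\|\mu\|\le A$. We say that these functions have *mass* at most $A$. They are bounded by $A$ everywhere, and mass is subadditive and submultiplicative. Appendix A converts between mass and shallow cost.

### 2.2 Approximation rates

Let $B_p^d$ be the unit ball of $\ell^p$ in $\mathbb R^d$, with $1\le p<\infty$. Let $\mathcal S_p^d$ be the class of permutation-invariant functions $f:B_p^d\to\mathbb R$ such that
$$f(0)=0,\qquad |f(x)-f(x')|\le\|x-x'\|_p .$$
We study
$$\mathsf C_L(p,d,\epsilon)=\sup_{f\in\mathcal S_p^d}\ \inf\Big\{\mathrm{cost}(g):\ g\text{ has $L$ hidden layers},\ \sup_{B_p^d}|f-g|\le\epsilon\Big\}.$$
We write $\mathsf C_*$ when the depth is unrestricted. Following Venturi et al. (2022), a sequence of targets is *fixed-threshold approximable* if its shallow cost is polynomial in $d$ for each fixed $\epsilon$.

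### 2.3 Activation assumptions

**Assumption 1.** The activation $\sigma$ is Lipschitz. Moreover, there is a constant $\nu_\sigma$ such that, for all $T\ge2$, every $T$-Lipschitz function $[-T,T]\to[-T,T]$ is uniformly within $1/T$ of a shallow network of cost at most $T^{\nu_\sigma}$.

This is a variant of the assumption of Eldan and Shamir (2016). It holds for the ReLU and the sigmoid, and is in force throughout.

### 2.4 Notation

Positive constants $c,C,\epsilon_0$ depend only on $p$ and $\sigma$, and may change between occurrences. "Large $d$" means $d\ge d_0(p,\sigma,\epsilon)$, and $o(1)$ refers to $d\to\infty$ with these parameters fixed. We set
$$\lambda=\lambda_p(d)=\begin{cases}1&1\le p<2,\\ \log\log d& p=2,\\ \log d&2<p<\infty.\end{cases}$$

## 3 A depth separation under permutation invariance

The following statement collects Theorems 2, 4 and 7 below.

**Theorem 1.** *Let $1<p<\infty$ and $\epsilon\le\epsilon_0$. For large $d$,*
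$$d^{\,c\epsilon^{-p}\lambda_p(d)}\le \mathsf C_1(p,d,\epsilon)\le d^{\,C\epsilon^{-p}\lambda_p(d)},$$
$$d^{\,c/\epsilon}\le\mathsf C_*(p,d,\epsilon)\le\mathsf C_2(p,d,\epsilon)\le d^{\,C/\epsilon}.$$
*For $p=1$ the same holds, with an extra factor $\log^3(1/\epsilon)$ in the exponent of the upper bound on $\mathsf C_1$. In particular, all sequences $f^{(d)}\in\mathcal S_p^d$ are fixed-threshold approximable if and only if $p<2$.*

### 3.1 The lower bound

The shallow lower bound holds even for the average error.

**Theorem 2.** *Let $1\le p<\infty$, $\epsilon\le\epsilon_0$ and $d$ large. There are $f\in\mathcal S_p^d$ and a permutation-invariant probability measure $\mu$ on $B_p^d$ such that every shallow network $g$ with $\int|f-g|\,d\mu\le\epsilon$ has cost at least $d^{\,c\epsilon^{-p}\lambda}$.*

The proof, given in Appendix B.1, uses sparse random vectors whose entries occupy $m\asymp\log d$ pairs of dyadic scales. A parameter $s\in[-1,1]^m$ determines how the norm is split within each pair. An invariant target can read $s$, and approximating it can require a polynomial in $s$ of degree $D\asymp m\epsilon^{-p}$.

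On the other hand, after a little Gaussian noise is added, the mean response of any unit $e^{\mathrm iw^Tx}$ is within $R^{-D}$ of a polynomial of degree $D$. The mass of the network must therefore be of order $R^D$ at least. We obtain a constant $R$ for $p<2$ and a power of $d$ for $p>2$. For $p=2$, the sensitivity of a unit to a scale is *monotone* in the scale. The differences between adjacent scales then telescope, which gives $R=\sqrt m$ and accounts for the $\log\log d$.

In the Euclidean case the hard target can be taken to be a norm.

**Corollary 3.** *There are $\epsilon_1>0$ and norms $\nu_d$ on $\mathbb R^d$, invariant under permutations and sign changes, with $\frac12\|x\|_2\le\nu_d(x)\le\|x\|_2$, such that for large $d$ every shallow network within $\epsilon_1$ of $\nu_d$ on $B_2^d$ has cost at least $d^{\,c\log\log d}$.*

**Remark.** These lower bounds concern the cost, which includes the magnitude of the weights. We do not prove that they hold for the number of units alone.

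### 3.2 The upper bound

**Theorem 4.** *Let $1\le p<\infty$, $\epsilon\le\epsilon_0$ and $d$ large. Then $d^{\,c/\epsilon}\le \mathsf C_*\le\mathsf C_2\le d^{\,C/\epsilon}$.*

The first hidden layer computes smooth histograms of the coordinates, on logarithmic grids of several resolutions. Fix $\delta=2^{-K}$, which will be a small constant multiple of $\epsilon$.

Let $\beta$ be the centred cubic B-spline. It is nonnegative, supported in $[-2,2]$, and $C^2$ with Lipschitz second derivative. It satisfies
$$\sum_{j\in\mathbb Z}\beta(u-j)=1,\qquad \beta(u)=\sum_{|k|\le2}b_k\,\beta(2u-k),\qquad (b_k)=\tfrac18(1,4,6,4,1).\tag{1}$$
For $0\le l\le K$, let $h_l(t)=\beta(2^l\log_2t)$ for $t>0$ and $h_l(t)=0$ otherwise. This function is supported in $[1/4,4]$. Define
$$\Gamma_l=\big\{a=\pm2^{j/2^l}:\ j\in\mathbb Z,\ d^{-2}\le|a|\le4\big\},\qquad y_{l,a}(x)=|a|^p\sum_{i=1}^dh_l(x_i/a).$$
Write $y_l=(y_{l,a})_{a\in\Gamma_l}$ and $y=(y_0,\dots,y_K)$. Then
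$$M_l:=|\Gamma_l|\asymp2^l\log d,\qquad \|y_l(x)\|_1\le4^p\quad(x\in B_p^d).$$
These features nearly determine $x$ up to a permutation. Set
$$\Delta(y)=\Big(\sum_{l=0}^K2^{-lp}\|y_l\|_1\Big)^{1/p}.$$

**Lemma 5.** *For $d\ge1/\delta$ and $x,x'\in B_p^d$, some permutation $\pi$ satisfies*
$$\|x-\pi x'\|_p\le C\delta+C\Delta\big(y(x)-y(x')\big).$$

The target is therefore close to a function of $y$, which we can take to be band-limited.

**Proposition 6.** *Let $d$ be large, let $n_l\ge M_l$ be integers and let $f\in\mathcal S_p^d$. There is a real-valued function $G(y)=\int\exp(\mathrm i\sum_l\theta_l^Ty_l)\,d\mu(\theta)$, with $\|\theta_l\|_\infty\le2\pi n_l$ on the support of $\mu$, such that*
$$\|\mu\|\le\prod_l\Big(\frac{Cn_l}{M_l}\Big)^{M_l},\qquad \sup_{x\in B_p^d}|f(x)-G(y(x))|\le C\delta+C\Big(\sum_l2^{-lp}\frac{M_l}{n_l}\Big)^{1/p}.$$

The second hidden layer computes $G$. The proofs are in Appendices C.1–C.3, and the lower bound of Theorem 4 is proved in Appendix B.3.

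## 4 Approximation by shallow networks

**Theorem 7.** *Let $\epsilon\le\epsilon_0$ and $d$ large. Then $\mathsf C_1\le d^{\,C\epsilon^{-p}\lambda}$ for $1<p<\infty$, and $\mathsf C_1\le d^{\,C\epsilon^{-1}\log^3(1/\epsilon)}$ for $p=1$.*

By Proposition 6, it suffices to approximate the functions $e^{\mathrm i\theta^Ty_l(x)}$. Like the piece-wise oscillatory functions of Venturi et al., these are exponentials of sums of univariate terms. Their phases have size of order $\log d$ or more. Expanding the exponential in powers, at a price polynomial in $d$ for each power, gives only $d^{O_\epsilon(\log d)}$. The next result reduces the price per power to a constant for $p<2$, and to a power of $\log d$ for $p=2$.

**Proposition 8.** *Let $d$ be large, $n\ge1$ and $\theta\in\mathbb R^{\Gamma_l}$ with $\|\theta\|_\infty\le2\pi n$. There is $g\in\mathcal M(e^{Cn(l+\lambda)})$ such that*
$$\big|g(x)-e^{\mathrm i\theta^Ty_l(x)}\big|\le e^{-n}\qquad(x\in B_p^d).$$

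The proof rests on the fact that a product of $d$ univariate characteristic functions has mass one, whatever $d$ is. We find a function $Q\ge0$ such that $\exp(z^Ty_l-sQ)$ is such a product whenever $z$ has a conjugate symmetry and $s\ge\|z\|_\infty$. We then extrapolate from small admissible pairs $(z,s)$ to the pair $(\mathrm i\theta,0)$. The price per degree of extrapolation is of order $\sup Q$.

The size of $Q$ is governed by the sum of $|a|^p\min(1,t^2/a^2)$ over dyadic scales $a$. For $p<2$ this sum is geometric and of order $|t|^p$. For $p=2$, all scales above $|t|$ contribute equally, which produces a factor $\log d$. Theorem 2 shows that the resulting loss cannot be avoided. The details are in Appendices C.4 and C.5.

## Appendix A. Shallow networks and mass

**Lemma 9.** *A shallow network of cost at most $S\ge1$ agrees on $[-1,1]^d$ with an element of $\mathcal M(CdS^3)$.*

*Proof.* Every pre-activation lies in $[-T,T]$, where $T=(d+1)S$. Extend $\sigma|_{[-T,T]}$ by reflection to a $4T$-periodic Lipschitz function, with Fourier coefficients $c_k$. Then $|c_0|\le CT$, and Parseval's identity for the derivative gives $\sum k^2|c_k|^2\le CT^2$. By Cauchy–Schwarz, $\sum|c_k|\le CT$. Now sum over at most $S$ units, with output weights at most $S$. ∎

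The converse uses the sampling argument of Maurey and Barron (see Barron, 1993).

**Lemma 10.** *Let $T\ge\max(2,M)$ and $G(y)=\int e^{\mathrm i\theta^Ty}d\mu(\theta)$, where $\mu$ is supported in $[-T,T]^M$ and $\|\mu\|\le T$. Then $\operatorname{Re}G$ is within $1/T$ on $[-T,T]^M$ of a shallow network of cost at most $T^C$.*

*Proof.* Write $\operatorname{Re}G(y)=\|\mu\|\,\mathbb E\cos(\theta^Ty+b)$ for a random pair $(\theta,b)$ with $|b|\le\pi$. Replace the expectation by an average of $N$ independent copies. Both functions are $T^3$-Lipschitz for $\|\cdot\|_\infty$.

The cube has a net of mesh $1/(8T^4)$ with at most $(CT^5)^T$ points. At each of them, Hoeffding's inequality bounds the probability of an error above $1/(4T)$ by $2\exp(-N/(32T^4))$. Hence some sample of size $N\le T^C$ has uniform error at most $1/(2T)$. Finally, Assumption 1 approximates the cosine within $1/(2T^2)$ on $[-T^3-\pi,T^3+\pi]$. ∎

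**Lemma 11.** *Let $f\in\mathcal S_p^d$, $A\ge1$ and $\delta\le1/2$. If some $g\in\mathcal M(A)$ is within $\delta$ of $f$ on $B_p^d$, then a shallow network of cost at most $(Ad/\delta)^C$ is within $5\delta$ of $f$ there.*

*Proof.* Let $U$ be uniform on $[-\delta/d,\delta/d]^d$. For $x\in B_p^d$, the point $(1-\delta)x+U$ is in $B_p^d$ and within $2\delta$ of $x$. Hence $\mathbb E\,g((1-\delta)x+U)$ is within $3\delta$ of $f(x)$.

The averaging multiplies the term of $g$ with frequency $w$ by a factor of modulus at most $\min(1,d/(\delta\|w\|_\infty))$. Discarding the frequencies with $\|w\|_\infty>T:=Ad/\delta^2$ therefore adds an error of at most $\delta$. Apply Lemma 10. ∎

## Appendix B. Proofs of the lower bounds

In this appendix, $\operatorname{dist}(x,x')=\min_\pi\|x-\pi x'\|_p$, where $\pi$ ranges over signed permutations. Suppose that points $v_s\in B_p^d$ have norms at least $2\epsilon$ and pairwise distances at least $4\epsilon$. For any $\varsigma_s\in\{0,\pm1\}$, the function
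$$f(x)=\sum_s\varsigma_s\big(2\epsilon-\operatorname{dist}(x,v_s)\big)_+\tag{2}$$
has at most one nonzero term at each point. By the triangle inequality it is $1$-Lipschitz on $\mathbb R^d$. It restricts to an element of $\mathcal S_p^d$, and $f(v_s)=2\epsilon\varsigma_s$.

### B.1 Proof of Theorem 2

Set
$$m=\Big\lfloor\frac{\log_2d}{8p}\Big\rfloor,\qquad \tau_j=2^{-j}d^{-1/(4p)}\quad(1\le j\le2m),\qquad\gamma=m^{-1/4}d^{-1/p}.$$
Then $d^{-1/2}\le\tau_j^p\le d^{-1/4}$. For $s\in[-1,1]^m$ and $1\le j\le m$, let
$$E_{2j-1}(s)=\frac{4^{-p}}{2m}\Big(1+\frac{s_j}2\Big),\qquad E_{2j}(s)=\frac{4^{-p}}{2m}\Big(1-\frac{s_j}2\Big).$$
These numbers sum to $4^{-p}$.

Let $v_s$ have $\lfloor E_j(s)\tau_j^{-p}\rfloor$ entries equal to $\tau_j$ for each $j$, and all other entries zero. Thus $\|v_s\|_p=\frac14-o(1)$.

Let $Z_s$ have i.i.d. entries that take each of the values $\pm\tau_j$ with probability $E_j(s)\tau_j^{-p}/(2d)$, and are zero otherwise. Put $X_s=Z_s+\gamma W$, where $W$ is an independent standard Gaussian vector.

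**Lemma 12.** *Uniformly in $s,s'\in[-1,1]^m$ and for large $d$:*

1. $\operatorname{dist}(v_s,v_{s'})^p\ge 8^{-p}\|s-s'\|_1/(4m)-o(1)$;
2. $\mathbb E\operatorname{dist}(X_s,v_s)=o(1)$;
3. $\mathbb P(X_s\notin B_p^d)\le\exp(-d^{\,c})$.

*Proof.* Let $v,v'$ have entries in $\{0,\pm\tau_1,\dots,\pm\tau_{2m}\}$, with $N_j$ and $N_j'$ entries of modulus $\tau_j$ respectively. Then
$$2^{-p-1}\sum_j\tau_j^p|N_j-N_j'|\le\operatorname{dist}(v,v')^p\le\sum_j\tau_j^p|N_j-N'_j|.\tag{3}$$
For the upper bound, match equal moduli as far as possible, and use $|a-b|^p\le a^p+b^p$ for the remaining moduli. For the lower bound, any matching has at least $|N_j-N_j'|$ pairs in which exactly one modulus is $\tau_j$. Each such pair contributes at least $(\tau_j/2)^p$, and is counted for at most two values of $j$.

Part 1 follows from (3), since $\sum_j|E_j(s)-E_j(s')|=4^{-p}\|s-s'\|_1/(2m)$ and $\sum_j\tau_j^p=o(1)$.

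For part 2, the counts of $Z_s$ are binomial, with means $E_j(s)\tau_j^{-p}$ and variances at most $\tau_j^{-p}$. By (3),
$$\mathbb E\operatorname{dist}(Z_s,v_s)^p\le\sum_j\tau_j^p(1+\tau_j^{-p/2})=o(1).$$
Also $\gamma\,\mathbb E\|W\|_p\le Cm^{-1/4}=o(1)$.

For part 3, $\|Z_s\|_p^p$ has mean $4^{-p}$ and is a sum of independent terms in $[0,d^{-1/4}]$. Chernoff's bound gives $\mathbb P(\|Z_s\|_p>\frac12)\le\exp(-4^{-p}d^{1/4}/3)$. The function $\gamma\|\cdot\|_p$ has Euclidean Lipschitz constant at most $\max(d^{-1/p},d^{-1/2})$. Gaussian concentration therefore gives $\mathbb P(\gamma\|W\|_p>\frac12)\le\exp(-cd^{\min(1,2/p)})$. ∎

Define
$$R=\begin{cases}2&p<2,\\ m^{1/2}&p=2,\\ m^{-1/2}d^{(p-2)/(2p)}&p>2.\end{cases}$$
For large $d$ we have $c\lambda\le\log R\le\log d$.

**Lemma 13.** *For every $w\in\mathbb R^d$, the function $s\mapsto\mathbb Ee^{\mathrm iw^TX_s}$ is a polynomial $\sum_\alpha c_\alpha s^\alpha$ with $\sum_\alpha|c_\alpha|R^{|\alpha|}\le1$.*

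*Proof.* Put
$$q_j(t)=\frac{4^{-p}}{2md}\cdot\frac{1-\cos(\tau_jt)}{\tau_j^p},\qquad q=\sum_{j=1}^{2m}q_j,\qquad b=\frac12\sum_{j=1}^m|q_{2j}-q_{2j-1}|.$$
We have $0\le q\le1$, and by independence
$$\mathbb Ee^{\mathrm iw^TX_s}=\prod_{i=1}^de^{-\gamma^2w_i^2/2}\Big(1-q(w_i)+\frac12\sum_{j=1}^ms_j\big(q_{2j}(w_i)-q_{2j-1}(w_i)\big)\Big).$$
The weighted sum of coefficients is submultiplicative, so it is at most
$$\prod_i\exp\big(-\gamma^2w_i^2/2-q(w_i)+Rb(w_i)\big).$$
It remains to show that $Rb(t)\le q(t)+\gamma^2t^2/2$ for all $t$.

If $p<2$, this follows from $b\le q/2$.

If $p>2$, then $1-\cos u\le u^2/2$ gives
$$b(t)\le\frac{t^2}{2d}\,\tau_{2m}^{2-p}\le\frac{t^2}{2d}\,d^{(p-2)/(2p)}=\frac{\gamma^2t^2}{2R}.$$

If $p=2$, the inequality $1-\cos2u\le4(1-\cos u)$ gives $q_1\le q_2\le\dots\le q_{2m}$. Hence
$$b(t)\le \frac{q_{2m}(t)}2\le\frac{t^2}{2md}=\frac{\gamma^2t^2}{2R}.\qquad∎$$

**The target.** Let $\eta=8(32\epsilon)^p$, and take $\epsilon_0$ small enough that $\eta\le1/20$. Let $\Sigma$ be a maximal subset of $[-1,1]^m$ with pairwise $\ell^1$ distances at least $\eta m$. Comparing volumes gives
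$$|\Sigma|\ge\frac{2^m\,m!}{(2\eta m)^m}\ge(e\eta)^{-m}.$$
Let $D=\lfloor m/(20\eta)\rfloor$. The polynomials of degree at most $D$ in $m$ variables form a space of dimension
$$\binom{D+m}m\le\Big(\frac e{10\eta}\Big)^m<|\Sigma|.$$
So there are real numbers $(\omega_s)_{s\in\Sigma}$ with $\sum|\omega_s|=1$ and $\sum\omega_sP(s)=0$ for every such polynomial $P$.

Define $\Lambda(g)=\sum_s\omega_s\,\mathbb Eg(X_s)$. By Lemma 13, the terms of degree above $D$ in $\mathbb Ee^{\mathrm iw^TX_s}$ have total modulus at most $R^{-D}$. Therefore
$$|\Lambda(g)|\le AR^{-D}\qquad\text{for all }g\in\mathcal M(A).\tag{4}$$
By Lemma 12(1), the points $v_s$, $s\in\Sigma$, are $4\epsilon$-separated for large $d$. Let $f$ be given by (2) with $\varsigma_s=\operatorname{sign}\omega_s$. By Lemma 12(2), $\Lambda(f)\ge2\epsilon-o(1)$.

**The bound.** Let $\mu$ be the mixture $\sum|\omega_s|\operatorname{Law}(X_s)$, conditioned on $B_p^d$. Suppose that $g\in\mathcal M(A)$ and $\int|f-g|\,d\mu\le\epsilon$. Since $|f-g|\le A+1$ everywhere, (4) and Lemma 12(3) give
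$$2\epsilon-o(1)\le\Lambda(f)\le AR^{-D}+\epsilon+(A+1)e^{-d^{\,c}}.$$
For large $d$ we have $e^{-d^{\,c}}\le R^{-D}$, because $D\log R\le C\epsilon^{-p}\log^2d$. Hence
$$A\ge\epsilon R^D/4\ge d^{\,c\epsilon^{-p}\lambda}.$$
Lemma 9 transfers this bound to the cost. Its factor $Cd$ is absorbed by decreasing $c$ and $\epsilon_0$. ∎

### B.2 Proof of Corollary 3

Use the construction above with $p=2$ and $\epsilon=\epsilon_0<1/32$. Let $u_s=v_s/\|v_s\|_2$ and
$$\nu_d(x)=\max\Big\{\tfrac12\|x\|_2,\ \max_{s:\,\omega_s>0}\ \max_\pi\, u_s^T\pi x\Big\}.$$
This is a norm with the stated invariance and bounds. Expanding the squared distance gives
$$\max_\pi u_s^T\pi v_{s'}=\tfrac14-2\operatorname{dist}(v_s,v_{s'})^2+o(1).$$
So $\nu_d(v_s)=\frac14+o(1)$ when $\omega_s>0$, and $\nu_d(v_s)\le\frac14-32\epsilon^2+o(1)$ otherwise. Since $\sum\omega_s=0$, Lemma 12(2) yields $\Lambda(\min(\nu_d,1))\ge16\epsilon^2-o(1)$. The last step of B.1 now applies with accuracy $\epsilon_1=8\epsilon^2$. ∎

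### B.3 Proof of the lower bound in Theorem 4

Let $\delta=64\epsilon\le1$, $J=\lfloor\log d/(4p\delta)\rfloor$ and $t_j=e^{-j\delta}d^{-1/(4p)}$. Take consecutive blocks of coordinates of sizes $\lfloor t_j^{-p}/J\rfloor$, for $0\le j<J$. Their total size is at most $\sqrt d$, and for large $d$ block $j$ has size at least $t_j^{-p}/(2J)$.

For $s\in\{0,1\}^J$, let $v_s$ equal $t_{j+s_j}$ on block $j$ and zero elsewhere. These vectors are nonnegative and nonincreasing, with norms in $[1/(2e),1]$. The identity is an optimal matching between sorted vectors. So if $s$ and $s'$ differ in at least $J/4$ places,
$$\operatorname{dist}(v_s,v_{s'})^p\ge\tfrac18(1-e^{-\delta})^p\ge(4\epsilon)^p.$$
The Gilbert–Varshamov bound gives $P\ge e^{J/8}\ge d^{\,c/\epsilon}$ strings that pairwise differ in this way. Formula (2) then gives $2^P$ targets, whose $\epsilon$-approximants are pairwise at uniform distance at least $2\epsilon$.

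Now let $S\ge d$. Networks of cost at most $S$ have at most $2^S$ architectures. Each has depth at most $S$ and at most $CS^2$ parameters in $[-S,S]$. By induction over the layers, the output on $B_p^d$ is $S^{CS}$-Lipschitz in the parameters. These networks are therefore covered by $\exp(CS^3\log(S/\epsilon))$ uniform balls of radius $\epsilon/2$.

Approximating all the targets forces $CS^3\log(S/\epsilon)\ge P$, so $S\ge d^{\,c/\epsilon}$. For small $\epsilon_0$ this exceeds $d$, so the restriction $S\ge d$ is harmless. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Lemma 5

Let $\mu_{K+1}$ place a unit mass at each coordinate of $x$. We round it successively with Markov kernels $P_K,\dots,P_0,P_{-1}$, all of which fix $0$:

- $P_K$ sends $t\ne0$ to $a=\pm2^{j/2^K}$, $j\in\mathbb Z$, with probability $h_K(t/a)$.
- For $0\le l<K$, $P_l$ sends $\pm2^{j'/2^{l+1}}$ to $\pm2^{j/2^l}$, with the same sign, with probability $b_{j'-2j}$.
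- $P_{-1}$ sends everything to $0$.

The second rule defines a kernel because the $b_k$ of each parity sum to one. Let $\mu_l=\mu_{l+1}P_l$, and define $\mu'_l$ from $x'$ in the same way.

By (1), $\mu_l(\{a\})=\sum_ih_l(x_i/a)$ at each nonzero grid point $a$, for $0\le l\le K$. There is no mass at $|a|>4$, and the points with $|a|<d^{-2}$ contribute at most $d^{1-2p}\le\delta^p$ to the $p$-th moment. Therefore
$$\int|a|^p\,d|\mu_l-\mu_l'|\le\|y_l(x)-y_l(x')\|_1+2\delta^p.\tag{5}$$

Consider a trajectory $t=T_{K+1},T_K,\dots,T_{-1}$ with $t\neq0$. The first step changes $\log_2|t|$ by at most $2^{1-K}$, and the step $P_l$, $0\le l<K$, changes it by at most $2^{-l}$. So $|\log_2(T_l/t)|\le2^{1-l}$ for $0\le l\le K$. It follows that
$$|t-T_l|\le C2^{-l}|T_{l+1}|\qquad(-1\le l\le K).\tag{6}$$
This is also true for $t=0$.

We now couple $\mu_{K+1}$ and $\mu'_{K+1}$. At stage $l=K,\dots,-1$, move the unmatched mass of both measures by $P_l$, and then match as much mass as possible at equal positions. Matched parts cancel in the difference of the two measures. Hence the unmatched parts after stage $l$ are $(\mu_l-\mu_l')_+$ and $(\mu_l-\mu_l')_-$. Nothing is left after stage $-1$.

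By (6), the starting points of a pair matched at stage $l$ satisfy
$$|t-t'|^p\le C2^{-lp}\big(|T_{l+1}|^p+|T'_{l+1}|^p\big).$$
Stage $K$ thus contributes at most $C\delta^p$ to the transport cost. A stage $l<K$ contributes at most $C2^{-lp}\int|a|^p\,d|\mu_{l+1}-\mu'_{l+1}|$. By (5), the total is at most $C\delta^p+C\Delta(y(x)-y(x'))^p$.

The coupling is a doubly stochastic matrix on the coordinates. By Birkhoff's theorem, some permutation has no larger transport cost. ∎

### C.2 Proof of Proposition 6

Let $C_1$ be the constant of Lemma 5, and note that $\Delta(y-y')$ is a metric. The function
$$F(y)=\min\Big\{1,\ \inf_{x\in B_p^d}\big[f(x)+C_1\Delta(y-y(x))\big]\Big\}$$
takes values in $[-1,1]$ and is $C_1$-Lipschitz for this metric. By Lemma 5, $|F(y(x))-f(x)|\le C_1\delta$.

Let
$$\phi(u)=\frac34\Big(\frac{\sin(\pi u/2)}{\pi u/2}\Big)^4 .$$
This function has integral one. It is $\frac34$ times the characteristic function of a continuous density supported in $[-2\pi,2\pi]$. Poisson summation gives $\sum_{j\in\mathbb Z}\phi(u-j)=1$, and the decay of $\phi$ gives $\sum_j(u-j)^2\phi(u-j)\le C$.

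For an integer constant $C_2$ chosen below, define
$$G(y)=\sum_kF\big(k_0/n_0,\dots,k_K/n_K\big)\prod_{l,a}\phi(n_ly_{l,a}-k_{l,a}).$$
The sum runs over $k_l\in\mathbb Z^{\Gamma_l}$ with $\|k_l\|_1\le C_2n_l$ for all $l$. Each term has mass at most one, with frequencies in the required range. The number of choices for $k_l$ is at most
$$2^{M_l}\binom{C_2n_l+M_l}{M_l}\le\Big(\frac{Cn_l}{M_l}\Big)^{M_l}.$$
This proves the bound on $\|\mu\|$.

Fix $y=y(x)$. Draw the $k_{l,a}\in\mathbb Z$ independently, with $\mathbb P(k_{l,a}=j)=\phi(n_ly_{l,a}-j)$. The variable $\|k_l-n_ly_l\|_1$ has mean and variance at most $C_3M_l$. By Jensen's inequality,
$$\mathbb E\big|F\big((k_l/n_l)_l\big)-F(y)\big|\le C\Big(\sum_l2^{-lp}\frac{M_l}{n_l}\Big)^{1/p}.$$
Take $C_2\ge4^p+2C_3$. Since $n_l\ge M_l$, Chebyshev's inequality gives $\mathbb P(\|k_l\|_1>C_2n_l)\le C/M_l$. The terms omitted from $G$ therefore contribute at most $\sum_lC/M_l\le C/\log d$, which is below $\delta$ for large $d$. ∎

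### C.3 Proof of the upper bound in Theorem 4

Apply Proposition 6 with $n_l=M_l\lceil2^{(p+1)(K-l)}\rceil$. Then
$$\sum_l2^{-lp}\frac{M_l}{n_l}\le2\delta^p,\qquad\log\|\mu\|\le C\log d\sum_l2^l(1+K-l)\le\frac{C\log d}\delta.$$
Lemma 10 with $T=d^{\,C/\delta}$ replaces $G$ by a shallow network in the variables $y$. Its cost and its global Lipschitz constant are at most $T^C$.

Each $y_{l,a}$ is a sum of $d$ univariate functions, bounded by $4^p$ and with Lipschitz constants at most $C2^l$. By Assumption 1, one hidden layer of cost polynomial in $T$ approximates all these features within any fixed negative power of $T$. Composing the two networks and merging the affine maps between them gives two hidden layers, error $C\delta$ and cost $d^{\,C/\delta}$. Take $\delta$ to be the largest power of two with $C\delta\le\epsilon$. ∎

### C.4 Proof of Proposition 8

**Step 1: the function $Q$.** Write $h_l(t)=\int e^{\mathrm i\xi t}\hat h(\xi)\,d\xi$. The function $h_l$ is $C^2$, supported in $[1/4,4]$, and its second derivative is $C8^l$-Lipschitz. By Cauchy–Schwarz and Plancherel, $\int(1+\xi^2)|\hat h|\le C8^l$. Define
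$$Q(x)=\sum_{i=1}^d\sum_{a\in\Gamma_l}|a|^p\int\big(1-\cos(\xi x_i/a)\big)|\hat h(\xi)|\,d\xi .$$
Then
$$0\le Q(x)\le C8^l\sum_i\sum_{a\in\Gamma_l}|a|^p\min(1,x_i^2/a^2).$$
Each dyadic range of moduli contains $O(2^l)$ points of $\Gamma_l$, and there are $O(\log d)$ such ranges. So for $|t|\le1$,
$$\sum_{a\in\Gamma_l}|a|^p\min(1,t^2/a^2)\le C2^l\cdot\begin{cases}|t|^p&p<2,\\ t^2\log d&p=2,\\ t^2&p>2.\end{cases}$$
Summing over the coordinates gives $Q\le\bar Q:=C16^le^{\lambda}$ on $B_p^d$. We may assume $\bar Q\ge2$.

**Step 2: functions of mass one.** Call $z\in\mathbb C^{\Gamma_l}$ *Hermitian* if $z_{-a}=\overline{z_a}$. We have $h_l(0)=0$ and $\hat h(-\xi)=\overline{\hat h(\xi)}$. So for Hermitian $z$,
$$z^Ty_l(x)-sQ(x)=\sum_i\sum_{a>0}2a^p\int\big(e^{\mathrm i\xi x_i/a}-1\big)\Big[\operatorname{Re}\big(z_a\hat h(\xi)\big)+s|\hat h(\xi)|\Big]d\xi .$$
If $s\ge\|z\|_\infty$, the bracket is nonnegative. The right side then has the form $\int(e^{\mathrm iw^Tx}-1)\,d\nu(w)$ for a finite positive measure $\nu$. Its exponential is the characteristic function of a compound Poisson law. Thus
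$$\exp(z^Ty_l-sQ)\in\mathcal M(1)\qquad\text{for Hermitian $z$ and }s\ge\|z\|_\infty.\tag{7}$$

Split $\theta=\theta^{\rm e}+\theta^{\rm o}$ into its even and odd parts under $a\mapsto-a$. Both $\theta^{\rm e}$ and $\mathrm i\theta^{\rm o}$ are Hermitian. Put $\rho=1/\bar Q$ and
$$u_1=(\theta^{\rm e})^Ty_l,\qquad u_2=\mathrm i(\theta^{\rm o})^Ty_l,\qquad u_3=-4\pi n\rho\,Q.$$
With $(\zeta_1,\zeta_2,\zeta_3)=(\mathrm i,1,-1)$, we have
$$e^{\mathrm i\theta^Ty_l}=e^{u_3}\prod_{j=1}^3e^{\zeta_ju_j}.$$
On the ball, $|e^{u_3}|\le1$ and $|u_j|\le U:=4^{p+1}\pi n$. By (7),
$$e^{u_3}\,e^{t_1u_1+t_2u_2+t_3u_3}\in\mathcal M(1)\qquad\text{for }t\in[0,\rho]^3.\tag{8}$$

**Step 3: extrapolation.** Let $D=\lceil40U\rceil$, $\eta=\rho/D$ and $v_j=e^{\eta u_j}-1$. On the ball, $|v_j|\le2\eta U\le1/40$. The binomial series gives
$$\prod_je^{\zeta_ju_j}=\prod_j(1+v_j)^{\zeta_j/\eta}=\sum_{k\in\mathbb N^3}c_kv^k,\qquad c_k=\prod_j\binom{\zeta_j/\eta}{k_j}.$$
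Since $|\binom\alpha k|\le\binom{|\alpha|+k-1}k$,
$$\sum_k|c_k|r^{|k|}\le(1-r)^{-3/\eta}\le e^{6r/\eta}\qquad(0\le r\le1/2).\tag{9}$$
Let $g=e^{u_3}\sum_{|k|\le D}c_kv^k$. By (9) with $r=4\eta U$, its error on the ball is at most
$$\sum_{|k|>D}|c_k|(2\eta U)^{|k|}\le2^{-D}e^{24U}\le e^{-n}.$$
For $|k|\le D$, the function $e^{u_3}v^k$ expands into functions of the form (8), because $\eta k_j\le\rho$. The coefficients of this expansion have total modulus $2^{|k|}$. By (9) with $r=\rho$, the mass of $g$ is at most
$$\sum_{|k|\le D}|c_k|2^{|k|}\le(2/\rho)^De^{6D}=(2e^6\bar Q)^D\le e^{Cn(l+\lambda)}.\qquad∎$$

### C.5 Proof of Theorem 7

Choose
$$n_l=\Big\lceil\frac{\delta^{-p}\log d}{(l+1)^3}\Big\rceil\quad(p>1),\qquad n_l=\big\lceil K\delta^{-1}\log d\big\rceil\quad(p=1).$$
Decreasing $\epsilon_0$ makes $K$ as large as we wish. For large $K$ we have $n_l\ge n_K\ge M_l$ for all $l$, and in both cases
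$$\sum_l2^{-lp}M_l/n_l\le C\delta^p.$$
Proposition 6 therefore gives a function $G$ with error $C\delta$. It also gives
$$\log\|\mu\|\le\begin{cases}CK\delta^{-1}\log d&p>1,\\ C(\log K)\,\delta^{-1}\log d&p=1.\end{cases}$$
In both cases $\|\mu\|\le e^{n_K/2}$ once $K$ is large. The features and the support of $\mu$ are bounded, so we may discretize $\mu$ to a finitely supported measure. This does not increase its total variation and adds an error of at most $\delta$.

For each $\theta$ in the support and each $l$, replace $e^{\mathrm i\theta_l^Ty_l}$ by the function of Proposition 8 with $n=n_l$. On the ball, this changes $G(y(x))$ by at most
$$\|\mu\|\big((1+e^{-n_K})^{K+1}-1\big)\le2(K+1)e^{-n_K/2},$$
which is below $\delta$ for large $d$. The resulting function is within $C\delta$ of $f$. It belongs to $\mathcal M(A)$, where
$$\log A\le\frac{n_K}2+C\sum_ln_l(l+\lambda)\le\begin{cases}C\delta^{-p}\lambda\log d&p>1,\\ CK^3\delta^{-1}\log d&p=1.\end{cases}$$
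Lemma 11 turns it into a shallow network with error $C\delta$ and cost at most $(Ad/\delta)^C$. Taking $\delta$ to be the largest power of two with $C\delta\le\epsilon$ completes the proof. ∎
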